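# Which delays allow the space-time finite element method to preserve the stability of a symmetric neural field?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the space-time dGcG finite element method can make a stable rest state of a delayed neural field unstable. We consider linear stability for one population on a bounded connected domain, with continuous symmetric connectivity and delay functions and exactly evaluated integrals. For every polynomial degree, the method preserves stability for all such connectivities, all decay rates, all spatial meshes and all small uniform time steps if and only if the delay is constant or has the form $\tau(x,r)=|\ell(x)-\ell(r)|$. In the second case every time mesh is admissible. In the first case every uniform step $k\le\tau$ is admissible, whether or not it divides $\tau$. Here uniformity cannot be dropped, and no larger bound holds for all degrees. The same two classes of delays are exactly those for which a larger decay rate can never destabilize the field itself.

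*Key words.* Neural fields, transmission delays, discontinuous Galerkin, delay-dependent stability, spurious oscillations

*AMS subject classifications.* 65M60, 65M12, 65L03, 34K20, 92C20

## 1 Introduction

This work is motivated by the use of simulations to detect oscillations in delayed neural fields. Polner, van der Vegt and van Gils [1] introduced a finite element method for these equations that is discontinuous in time and continuous in space (dGcG-FEM). It accepts arbitrary connectivity and delay functions. They used this freedom to observe that a local change of the connectivity can turn a steady state into an oscillation. An error estimate on a finite time interval does not decide whether such a loss of stability belongs to the model. We therefore ask for which delay functions the method can never create an instability.

Related questions have been studied for one constant delay $\tau$. If the step $k$ divides $\tau$, Gauss and Radau IIA methods preserve the whole stability region of the real scalar test equation, as shown by Guglielmi and Hairer [2], [3]. No Runge–Kutta method does so for all complex linear systems [4]. If $k$ does not divide $\tau$, the results we know of concern either delay-independent stability [5], [6] or methods of order two [7]. We are not aware of a corresponding theory for space dependent delays.

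Here we answer the question for the linear stability of the rest state, with symmetric connectivity and delay and exact integration. There are three cases, whatever the degree in time.

* If $\tau(x,r)=|\ell(x)-\ell(r)|$, stability is preserved on every mesh.
* If $\tau>0$ is constant, stability is preserved for every uniform step $k\le\tau$. For integer $\tau/k$ the time stepping is a Radau IIA method and this follows from [3]. For the other steps we prove a new inequality for the dG derivative.
* For every other delay there is a connectivity such that each small uniform step destabilizes a stable field, for a suitable decay rate and on all fine spatial meshes.

The delay $\tau_0+|x-r|$ used in [1] is the sum of a delay of the first kind and one of the second, and it belongs to the third case.

Section 2 describes the model and Section 3 the discretization. Section 4 contains the classification, Theorem 4.1. In Section 5 we show that the restrictions in the constant case are needed, and we apply the results to the usual delays.

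## 2 Neural fields with symmetric connectivity and delays

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected. Throughout, $J$ and $\tau\ge0$ are real, continuous and symmetric on $\bar\Omega\times\bar\Omega$, and $\alpha>0$. We linearize the model of [1] at the rest state $u=0$, for a firing rate with $S(0)=0$, and absorb $S'(0)$ into $J$:
$$\partial_tu+\alpha u=\mathcal Ku,\qquad (\mathcal Ku)(t,x)=\int_\Omega J(x,r)\,u(t-\tau(x,r),r)\,dr.\tag{2.1}$$
Let $K(\lambda)$ be the integral operator on $L^2(\Omega)$ with kernel $Je^{-\lambda\tau}$, and put
$$\Delta(\lambda,\alpha)=\lambda+\alpha-K(\lambda),\qquad \mathbb C_+=\{\operatorname{Re}\lambda\ge0\}.$$
The field is called *stable* if $\Delta(\lambda,\alpha)$ is invertible for all $\lambda\in\mathbb C_+$; see [8] for the spectral theory. Invertibility in $\mathbb C_+$ is automatic when $|\lambda+\alpha|>\|J\|_{L^2}$.

We use the classical result of Hayes [9]. For a number $\tau>0$, define $\omega\in(\pi/2,\pi)$ and $\beta_*$ by
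$$\alpha\tau=-\omega\cot\omega,\qquad \beta_*\tau=\omega/\sin\omega.\tag{2.2}$$
For real $\beta$, the function $\lambda+\alpha+\beta e^{-\lambda\tau}$ has no zeros in $\mathbb C_+$ if and only if $-\alpha<\beta<\beta_*$. For $\beta=\beta_*$ its only zeros in $\mathbb C_+$ are the simple zeros $\pm i\omega/\tau$. For $\beta>\beta_*$ it has a zero with positive real part.

We call $\tau$ a *line delay* if $\tau(x,r)=|\ell(x)-\ell(r)|$ for some $\ell:\bar\Omega\to\mathbb R$. This includes $\tau=0$. For the different effects of constant and propagation delays on homogeneous fields, see [10].

**Proposition 2.1.** *Let $\mu$ be the maximum of the spectrum of $K(0)$. If the field is stable, then $\alpha>\mu$. If $\tau$ is a line delay, then for all real $U\in L^2(\mathbb R\times\Omega)$,*
$$\int_{\mathbb R}(\mathcal KU,U)\,dt\le\mu\int_{\mathbb R}\|U\|^2dt.$$

*Proof.* For real $\lambda\ge0$ the operator $\Delta(\lambda,\alpha)$ is self-adjoint, and it is positive definite for large $\lambda$. If it is always invertible, it is positive definite at $\lambda=0$.

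For a line delay, $\cos\nu\tau(x,r)=\cos\nu(\ell(x)-\ell(r))$. Hence
$$\operatorname{Re}(K(i\nu)f,f)=\tfrac12\sum_\pm\bigl(K(0)e^{\pm i\nu\ell}f,e^{\pm i\nu\ell}f\bigr)\le\mu\|f\|^2,$$
and Plancherel's theorem in $t$ gives the claim. ∎

## 3 The discontinuous Galerkin time discretization

### 3.1 The dGcG scheme

Let $0=t_0<t_1<\dots\to\infty$ and $I_n=(t_{n-1},t_n]$, with length $k_n$. Let $\mathcal P_q$ denote the polynomials of degree at most $q$. The spaces $W_h\subset C(\bar\Omega)$ are real, finite dimensional and contain the constants. Their $L^2$-projections $P_h$ converge strongly to the identity as $h\to0$.

The discrete solution $U$ equals a given bounded, piecewise continuous history $u_0$ for $t\le0$. On $I_n$ it belongs to $\mathcal P_q\otimes W_h$ and satisfies
$$\int_{I_n}(\partial_tU+\alpha U-\mathcal KU,w)\,dt+(U^{n-1,+}-U^{n-1,-},w^{n-1,+})=0\quad\forall w\in\mathcal P_q\otimes W_h,\tag{3.1}$$
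where $U^{n,\pm}=U(t_n\pm0)$ and $U^{0,-}=u_0(0)$. This is the method of [1] applied to (2.1).

The scheme is *stable* if, for every history, it has a unique solution and this solution lies in $L^2((0,\infty)\times\Omega)$. It is *unstable* if it has an exponentially growing solution.

### 3.2 How does the scheme act on Floquet solutions?

Take a uniform mesh with step $1$, and extend functions on $(0,1)$ by $v(t+1)=\zeta v(t)$. In this subsection $(\cdot,\cdot)$ is the inner product of $L^2(0,1)$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_q$, and let $L_m$ be the Legendre polynomials on $(0,1)$ with $L_m(1)=1$.

For $v\in\mathcal P_q$, define the jump $[v]=v(0)-\zeta^{-1}v(1)$ and the dG derivative $Dv\in\mathcal P_q$ by
$$(Dv,w)=(v',w)+[v]\,\overline{w(0)}\qquad\forall w\in\mathcal P_q.$$
Then
$$2\operatorname{Re}(Dv,v)=|[v]|^2+(1-|\zeta|^{-2})|v(1)|^2.\tag{3.2}$$
We use the reconstruction of Makridakis and Nochetto [11],
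$$\tilde v=v-\tfrac b2(L_q-L_{q+1}),\qquad b=(-1)^q[v]=(Dv,L_q).\tag{3.3}$$
It has no jump, and integration by parts gives $\tilde v'=Dv$.

Let $Vf=\int_0^tf$. For $\zeta\ne1$, the inverse of $d/dt$ on functions without jump is $\mathcal If=Vf+(f,1)/(\zeta-1)$. Let $N_m(f)$ be the $L^2$-distance from $f$ to the polynomials of degree less than $m$. The following is a form of the $W$-transformation [12].

**Proposition 3.1.** *For $\zeta\neq1$ we have $D^{-1}\Pi=\mathcal I+E$, where $E$ does not depend on $\zeta$ and*
$$\bigl|(Ef,g)-\tfrac12(f,L_q)(L_q,g)\bigr|\le\frac{N_q(f)N_{q+1}(g)+N_{q+1}(f)N_q(g)}{2q+1},$$
$$\|Ef\|,\ \|E^*f\|\le\frac{2N_q(f)}{2q+1}.$$
*If the period $(0,1)$ consists of several slabs, the identity holds with $E$ replaced by the direct sum of the operators $k_nE$, transported to the slabs.*

*Proof.* By (3.3), $v=\Pi\mathcal I Dv+\frac12(Dv,L_q)L_q$. Hence
$$Ef=\tfrac12(f,L_q)L_q+(\Pi V\Pi-V)f.$$
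In the normalized Legendre basis $V$ is tridiagonal. The only nonzero entries of $\Pi V\Pi-V$ have indices $(m,m+1)$ and $(m+1,m)$ with $m\ge q$, and modulus $\frac12((2m+1)(2m+3))^{-1/2}$. This gives the bounds. With several slabs, the nodal values of $\mathcal If$ depend only on the slab means of $f$, so the computation applies slab by slab. ∎

In particular, if $f(t)=\varphi(kt)$ and $g(t)=\psi(kt)$ with smooth $\varphi,\psi$, then Taylor's formula gives
$$(Ef,g)=\gamma_qk^{2q}\varphi^{(q)}(0)\overline{\psi^{(q)}(0)}+O(k^{2q+1}),\qquad\|Ef\|+\|E^*f\|=O(k^q),\tag{3.4}$$
where $\gamma_q=\frac12\bigl(q!/(2q+1)!\bigr)^2$.

## 4 Stability analysis

We first prepare an inequality for the constant delay and a construction for the remaining delays. The main result follows in Section 4.3.

### 4.1 An inequality for the dG derivative

For $\omega\in[\pi/2,\pi)$ put
$$A=-\omega\cot\omega,\qquad B=\omega/\sin\omega,\qquad R=\omega^2+2(B-A).$$
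The function $m(z)=B\cos z+A+\frac12(z^2-\omega^2)$ decreases on $[0,\omega]$ and has $m(\omega)=m'(\omega)=0$. On $[\omega,\pi]$ it satisfies $m''\ge1+A$. Therefore
$$X:=\pi^2-R=2m(\pi)\ge(1+A)(\pi-\omega)^2>0,\tag{4.1}$$
$$2(B\cos z+A)-\omega^2\ge-\min\{z^2,R\}\qquad(z\in\mathbb R).\tag{4.2}$$

Let $\zeta=e^{i\theta}$ with $|\theta|\le\pi$, and let $\xi_n=\theta+2\pi n$. We write $v_n$ for the coefficients of $v$ in the orthonormal basis $e^{i\xi_nt}$. We use $\sum'$ for sums over $n\ne0$ and put $\sigma=\sum'|v_n|^2$.

**Proposition 4.1.** *For all $q\ge0$ and $v\in\mathcal P_q$,*
$$\theta^2|v_0|^2\le\|Dv\|^2,\qquad \theta^2|v_0|^2+R\sigma\le\|Dv\|^2+(1+A)|[v]|^2.$$

*Proof.* **Step 1: a lower bound for $1+A$.** Let $R_0=\pi^2/4+\pi$ and $X_0=\pi^2-R_0=4.260\ldots$ be the values of $R$ and $X$ at $\omega=\pi/2$. We claim that $R\ge R_0$ and
$$1+A\ge\max\{1+\tfrac34(R-R_0),\ 4.2/X\}.\tag{4.3}$$
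With $w=\cot(\omega/2)\in(0,1]$, the derivatives in $\omega$ satisfy
$$R'=\omega(1-w^2)+2w>0,\qquad A'\ge\omega+\frac{1-w^2}{2w}.$$
Since $\omega\ge\frac32$, we get $A'-\frac34R'\ge(1-w)\bigl(1+\frac38(1-3w)\bigr)\ge0$. This proves the first bound.

The concave function $X(1+\frac34(X_0-X))$ equals $X_0$ at $X=\frac43$ and at $X=X_0$. This proves the second bound for $X\ge\frac43$. If $X<\frac43$, then $1+A>3$, so $\delta=\pi-\omega\le\frac23$ by (4.1). Then
$$(1+A)\delta=\delta+(\pi-\delta)\delta\cot\delta\ge\pi\cos\delta\ge7\pi/9,$$
and (4.1) gives $(1+A)X\ge(7\pi/9)^2>4.2$.

From now on $R\in[0,\pi^2]$ is a free parameter. Let $C(R)$ be the least constant such that
$$Q_R:=\|Dv\|^2-\theta^2|v_0|^2-R\sigma\ge-C(R)|[v]|^2\qquad\forall v\in\mathcal P_q.$$
It suffices to show that $C(0)\le0$, and that $C(R)$ is at most the maximum in (4.3) for $R_0\le R<\pi^2$. By conjugation and continuity we may take $0<\theta\le\pi$. Put $\rho=\theta^2/\pi^2$.

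**Step 2: degrees $0$ and $1$.** Let
$$y(\theta)=\frac1\theta-\frac12\cot\frac\theta2=\sum_{m\ge1}c_m\theta^{2m-1},\qquad c_m=2\sum_{n\ge1}(2\pi n)^{-2m}.$$
Here $c_1=1/12$, and the ratios $c_m/c_{m+1}=60,42,40,\dots$ decrease by log-convexity. The sums $\sum'\xi_n^{-2}$, $\sum'\xi_n^{-3}$, $\sum'\xi_n^{-4}$ equal $y'$, $-y''/2$, $y'''/6$. With $\eta=[v]$ and $a=-i[v']$, integration by parts gives $v_n=(\eta+a/\xi_n)/(i\xi_n)$.

For $q=0$ we have $a=0$ and $Dv=\eta$. Thus $C(R)=Ry'\le R(\frac14-\pi^{-2})\le R/R_0$, which suffices.

For $q=1$ we have $\|Dv\|^2=|v'+\eta|^2+3|\eta|^2$ and $v'=\frac a2(\cot\frac\theta2+i)$. Therefore
$$Q_R=d\,|a|^2-2g\operatorname{Re}(a\bar\eta)-\operatorname{Im}(a\bar\eta)+(3-Ry')|\eta|^2,$$
where $d=y'-Ry'''/6$ and $g=y-Ry''/2$. When $d>0$, minimizing over $a$ gives
$$C(R)=Ry'-3+\frac{g^2+1/4}{d}.$$
Since $y^2+\frac14=y'+2y/\theta\le3y'$, we obtain $C(0)\le0$.

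The coefficient of $\theta^{2m-1}$ in $g$ is $c_m-Rm(2m+1)c_{m+1}$. That of $\theta^{2m-2}$ in $d$ is $(2m-1)\bigl(c_m-\frac13Rm(2m+1)c_{m+1}\bigr)$. So for $40/7\le R\le\pi^2$, the function $g$ is concave in $\theta$ and $d$ is concave in $\rho$. Also $y'$ is convex in $\rho$. At $\theta=\pi$,
$$y=\pi^{-1},\qquad y'=\tfrac14-\pi^{-2},\qquad \tfrac12y''=\pi^{-3},\qquad \tfrac16y'''=\tfrac1{48}-\pi^{-4}.$$
In particular $g(0)=0\le g(\pi)$, so $g\ge0$. We bound $d$ and $y'$ by their chords, and $g$ by its tangents at $0$ and $\pi$:

| | $R=40/7$ | $R=\pi^2$ |
|---|---|---|
| $Ry'\le$ | $0.477+0.373\rho$ | $1.468$ |
| $d\ge$ | $0.0753+0.0129\rho$ | $0.0443+0.025(1-\rho)$ |
| $g\le$ | $0.0596\,\theta$ | $0.0423\,\theta$ |
| $g\le$ | $0.1341+0.0325(\pi-\theta)$ | $0.165(\pi-\theta)$ |

For $R=40/7$ this gives $g^2\le0.0351\min\{\rho,\frac23\}$. Moreover
$$\tfrac14+0.0351\min\{\rho,\tfrac23\}\le(3.523-0.373\rho)(0.0753+0.0129\rho),$$
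because the right side is concave and the inequality holds at $\rho=0,\frac23,1$. Hence $C(40/7)\le1$.

For $R=\pi^2$, multiply the two bounds on $g$ and use $\theta(\pi-\theta)\le\frac12\pi^2(1-\rho)$. This gives $g^2\le0.035(1-\rho)$. Hence $C(\pi^2)\le1.468-3+0.25/0.0443<4.12$.

Finally, $C$ is nondecreasing and convex in $R$. Since $R_0<40/7$ and $4.12<1+\frac34X_0$, we get $C(R)\le1+\frac34(R-R_0)$ on $[R_0,\pi^2]$.

**Step 3: degrees $q\ge2$.** Let $j_m$ be the spherical Bessel functions, so that $(e^{i\xi t},L_m)=i^me^{i\xi/2}j_m(\xi/2)$. By Poisson's integral, $j_m(z)=z^mf_m(z)/(2m+1)!!$ with $|f_m|\le1$ and $f_m\ge1-z^2/(4m+6)$. Put
$$s_q=\frac1{2q+1},\qquad p_n=j_q(\xi_n/2),\qquad\kappa=\frac{j_{q+1}(\theta/2)}{\theta\,j_q(\theta/2)},\qquad\Lambda=R-\theta^2.$$
Parseval's identity gives $\sum p_n^2=s_q$. The three-term recurrence at $z=\theta/2$ gives $1/(2\kappa)=2q+3-zj_{q+2}/j_{q+1}$, and the bounds on $f_m$ show that $0\le zj_{q+2}/j_{q+1}\le\frac13$. Thus $1/(4q+6)\le\kappa\le3/(12q+16)$, and
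$$\kappa\ge\tfrac5{14}s_q,\qquad0\le\kappa-\tfrac14s_q\le\tfrac1{40},\qquad\pi^2\kappa^2\le\tfrac1{18}.\tag{4.4}$$

Multiply the basis functions by the phases $i^{-q}e^{-i\xi_n/2}$, and let $u_n$ be the coefficients of $\tilde v$. From (3.3),
$$\|Dv\|^2=\sum\xi_n^2|u_n|^2,\qquad b=\sum i\xi_np_nu_n,\qquad v_0=u_0+\tfrac b2p_0(1+i\theta\kappa),$$
$$\|v\|^2=\sum|u_n|^2+\operatorname{Re}\Bigl(\bar b\sum p_nu_n\Bigr)+\tfrac14(s_q-s_{q+1})|b|^2.$$
In $Q_R=\|Dv\|^2-R\|v\|^2+\Lambda|v_0|^2$ the terms with $|u_0|^2$ cancel. We eliminate $u_0$ from the other terms by the formula for $b$:
$$\begin{aligned}Q_R={}&{\sum}'\Bigl[(\xi_n^2-R)|u_n|^2+\operatorname{Re}\bigl(\bar b\,p_nu_n(\theta\xi_n-R+i\Lambda\kappa\xi_n)\bigr)\Bigr]\\&-|b|^2\Bigl[\tfrac R4(s_q-s_{q+1})+\Lambda\kappa-\tfrac\Lambda4p_0^2(1+\theta^2\kappa^2)\Bigr].\end{aligned}$$
Now minimize over each $u_n$, and use $(\theta\xi-R)^2=R(\xi-\theta)^2-\Lambda(\xi^2-R)$. For $R<\pi^2$ this gives
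$$\begin{aligned}C(R)\le{}&\tfrac R4(s_q-s_{q+1})+\Lambda\bigl(\kappa-\tfrac14s_q\bigr)-\tfrac\Lambda4p_0^2\theta^2\kappa^2\\&+\frac14{\sum}'p_n^2\,\frac{R(\xi_n-\theta)^2+\Lambda^2\kappa^2\xi_n^2}{\xi_n^2-R}.\end{aligned}\tag{4.5}$$
For $R=0$ the right side is $\theta^2\bigl(\frac14s_q(1+\theta^2\kappa^2)-\kappa\bigr)$, which is negative by (4.4).

Let $R_0\le R<\pi^2$. Then $|\Lambda|\le R$ and $\Lambda\le R(1-\rho)$. The fraction in (4.5) is at most $R\Psi_n$, where
$$\Psi_n=\frac{(\xi_n-\theta)^2+\xi_n^2/18}{\xi_n^2-R}.$$
The quotient $(\xi_n-\theta)^2/(\xi_n^2-R)$ is at most $4/3$ for $n\ge1$. For $n\le-2$ it is at most $16/((3-\vartheta)(5-\vartheta))$, where $\vartheta=\theta/\pi$. The function $(3+\vartheta^2)(3-\vartheta)(5-\vartheta)$ decreases on $[0,1]$ to the value $32$. Hence
$$\Psi_n\le\Psi_*:=\tfrac12(3+\rho)+\tfrac2{27}\qquad(n\ne0,-1).$$
We also have $|p_n|\le\xi_n^2/60$ for $n=0,-1$. With $R\Psi_*$ in place of every fraction, the right side of (4.5) would be at most
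$$R\Bigl(\frac1{70}+\frac{1-\rho}{40}+\frac{\pi^4}{72\cdot3600}+\frac{3+\rho}{40}+\frac1{270}\Bigr)\le0.119R.$$

It remains to add the excess for $n=-1$. With $z=\xi_{-1}^2-R\ge X$ we have $\Psi_{-1}-\Psi_*\le40.1/z-\frac32$. The function $(z+R)^2(Z-z)/z$ decreases on $(0,Z)$ if $Z\le8R$, and this holds for $Z=40.1/1.5$. So the excess is at most
$$\frac R4\cdot\frac{\pi^4}{3600}\Bigl(\frac{40.1}X-\frac32\Bigr)\le R\Bigl(\frac{0.272}X-0.01\Bigr).$$
Altogether, $X\,C(R)\le R(0.109X+0.272)\le R(1.348-0.109R)<4.2$. ∎

### 4.2 Fields that are destabilized by damping

A *network* consists of nodes $x_1,\dots,x_N\in\bar\Omega$, with repetitions allowed, and a real symmetric matrix $M$. Its characteristic matrix is
$$\Delta_M(\lambda,\alpha)=(\lambda+\alpha)I-\bigl(M_{ij}e^{-\lambda\tau(x_i,x_j)}\bigr)_{ij}.$$
In this subsection $\tau$ is neither constant nor a line delay, and $\alpha_0>0$ is fixed.

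**Proposition 4.2.** *There is a network with $M$ negative semidefinite such that:*

1. *$\tau(x_1,\cdot)$ is not constant on $\bar\Omega$;*
2. *$\det\Delta_M(\cdot,\alpha_0)$ has a zero with positive real part;*
3. *for $0\le s\le1$ and $\lambda\in\mathbb C_+$, the matrix $\Delta_{sM}(\lambda,\alpha_0)$ without its first row and column is invertible.*

*Proof.* **Case 1.** Suppose that $\tau(x,x)>0$ somewhere. If $\tau(x,\cdot)$ were constant for all such $x$, then by symmetry $\tau(x,x)$ would take only one positive value. By connectedness it would take this value everywhere, and $\tau$ would be constant. So some $x_1$ satisfies (1) and $\tau(x_1,x_1)>0$. Take this single node and $M=-\beta$ with $\beta>\beta_*$. Condition (3) is empty.

**Case 2.** Suppose that $\tau(x,x)=0$ everywhere. Call three points with mutual delays $a\le b\le c$ *exceptional* if $c=a+b$, or if $b=a$ and $c=4a$. We first show that some triple is not exceptional.

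Assume that all are. If one has delays $(a,a,4a)$ with $a>0$, fix two of its points $x,x'$ at delay $a$. Then $(a,4a)$ or $(4a,a)$ is an isolated point of the connected set $\{(\tau(x,r),\tau(x',r)):r\in\bar\Omega\}$. This set also contains $(0,a)$, a contradiction. So $c=a+b$ for every triple. Then $\tau$ is a pseudometric, and its metric quotient is connected, hence a single point or infinite. By Menger's theorem [13], a metric space with more than four points embeds isometrically in $\mathbb R$ if all its triples do. Thus $\tau$ is a line delay, which we excluded.

Take a triple that is not exceptional, with $x_1$ an endpoint of the delay $c>0$. Let all entries of $M$ equal $-\beta<0$. Then (1) holds. The $2\times2$ matrix in (3) has the eigenvalues $\lambda+\alpha_0+s\beta(1\pm e^{-\lambda\tau(x_2,x_3)})$, which have positive real part. As $\beta\to\infty$, locally uniformly,
$$\beta^{-3}\det\Delta_M\to f(\lambda)=1-e^{-2a\lambda}-e^{-2b\lambda}-e^{-2c\lambda}+2e^{-(a+b+c)\lambda}.$$
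If $a=0$, then $f(1)=-(e^{-b}-e^{-c})^2<0$. Since $\det\Delta_M(0,\alpha_0)>0$, condition (2) holds for large $\beta$.

If $a>0$, by Hurwitz's theorem it suffices to find a zero of $f$ with positive real part. Suppose there is none. We use an argument of Hermite–Biehler type. The nonzero zeros $\lambda_j$ lie in a vertical strip and $\sum|\lambda_j|^{-2}<\infty$. Hadamard's factorization gives a real $L'$ such that, for $\lambda>0$,
$$\Bigl|\frac{f(-\lambda)}{f(\lambda)}\Bigr|=e^{L'\lambda}\Theta(\lambda),\qquad\Theta(\lambda)=\prod_j\frac{|\lambda_j+\lambda|}{|\lambda_j-\lambda|}\le1.$$
As $\lambda\to\infty$, dominated convergence gives
$$-\log\Theta\le\sum_j\frac{2\lambda|\operatorname{Re}\lambda_j|}{|\lambda_j+\lambda|^2}=o(\lambda).$$
Let $L=\max\{a+b+c,2c\}$. The function $e^{-L\lambda}|f(-\lambda)/f(\lambda)|$ tends exponentially fast to $2$ if $c<a+b$, and to $1$ if $c>a+b$. Hence $L'=L$ and $c>a+b$.

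A zero with negative real part would give $\Theta\le1-c'/\lambda$ for large $\lambda$, with $c'>0$, contradicting the exponential rate. So $\Theta\equiv1$, and $e^{-2c\lambda}f(-\lambda)=-f(\lambda)$. The slowest decaying nonconstant term on the left is $2e^{-(c-a-b)\lambda}$. Comparison with the right side forces $a=b$ and $c=4a$, a contradiction. ∎

Let $\chi(\lambda,\alpha)$ be analytic near $\mathbb C_+\times\{\alpha_*\}$ and real for real arguments. We say that $\chi$ has a *reversed Hopf point* at $\alpha_*>0$ if:

* the only zeros of $\chi(\cdot,\alpha_*)$ in $\mathbb C_+$ are simple zeros $\pm i\nu$ with $\nu>0$;
* the zero $\lambda(\alpha)$ that continues $i\nu$ satisfies $\operatorname{Re}\lambda'(\alpha_*)>0$.

By Hurwitz's theorem and the implicit function theorem, such a point persists, slightly shifted, under locally uniform approximation of $\chi$ by functions of the same kind. This requires that the zeros in $\mathbb C_+$ stay bounded, which holds in each use below.

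**Proposition 4.3.** *There are a continuous symmetric kernel $J$ and a finite dimensional subspace of $L^2(\Omega)$ such that the determinant $\chi$ of the Schur complement of $\Delta$ on this subspace has a reversed Hopf point $\alpha_*$. The complementary block is invertible for $\lambda\in\mathbb C_+$ and $\alpha$ near $\alpha_*$. In particular, the field is stable for $\alpha$ slightly below $\alpha_*$ and is not stable slightly above it.*

*Proof.* **Step 1: one critical pair.** Take the network of Proposition 4.2. Let $G_s(\lambda,\alpha)$ be $\lambda+\alpha$ times the Schur complement of $\Delta_{sM}$ on the first node. By (3) it is analytic near $\mathbb C_+\times\{\alpha_0\}$. We have $G_0=(\lambda+\alpha)^2$, and $G_s(0,\alpha_0)\ge\alpha_0^2$ because $M\le0$. For large $\lambda\in\mathbb C_+$,
$$G_s=\lambda^2+O(|\lambda|),\qquad\partial_\alpha G_s=2\lambda+O(1).$$

Let $T$ be the range of $\tau(x_1,\cdot)$, an interval of positive length. Let $\mathcal F$ be the space of functions
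$$p(\lambda)=\int_T\varrho(t)e^{-2\lambda t}dt$$
with a real continuous density $\varrho$. The functions $t^me^{-2\lambda t}$ are linearly independent on $T$. So finitely many values and derivatives of $p\in\mathcal F$ at points with $\operatorname{Im}\lambda>0$ can be prescribed freely.

Set $\alpha=\alpha_0$. Choose $p_0\in\mathcal F$ with a positive density so small that $|p_0|<\alpha_0^2$ on $\mathbb C_+$ and $G_1-p_0$ has a zero with positive real part. Let $s$ be the least parameter for which $G_s-p_0$ vanishes somewhere in $\mathbb C_+$, and put $G=G_s$. The zeros of $G-p_0$ in $\mathbb C_+$ are finitely many points $\pm i\nu_l\ne0$. Let $m_l$ be their multiplicities.

Choose $m_l$ distinct points near each $i\nu_l$. Let exactly one of all these points be imaginary, say $i\nu$, with $\partial_\alpha G(i\nu,\alpha_0)\ne0$. Let the others have negative real part.

Fix a finite dimensional subspace of $\mathcal F$ in which Hermite interpolation at the $i\nu_l$, with multiplicities $m_l$, is uniquely solvable. Interpolate $G-p_0$ at the chosen points from this subspace. Writing the conditions as divided differences shows that the interpolant exists and tends to zero as the points approach the $i\nu_l$.

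Add the interpolant to $p_0$ and call the sum $p$. Its density is still positive. By Rouché's theorem, the only zeros of $F=G-p$ in $\mathbb C_+$ are the simple zeros $\pm i\nu$. The derivatives $F_\lambda$ and $F_\alpha$ at $(i\nu,\alpha_0)$ are nonzero. Put $\gamma=F_\alpha/F_\lambda$.

**Step 2: coupling two copies.** Choose $w$ with $w^2\notin\mathbb R$ and $\operatorname{Re}(\gamma/(1+w))<0$. Choose $z_1=\pm i$ with $\operatorname{Re}(w^2z_1)<0$. Take $p_1,p_2,p_3\in\mathcal F$ such that, at $i\nu$,
$$p_1=1,\quad p_2=i,\quad (p_1^2+p_2^2)'=F_\lambda^2(1-w)^2z_1,\quad p_3=F_\lambda wz_1.$$
Define
$$\mathbf P_\varepsilon=(p+\varepsilon^2p_3)I+\varepsilon\begin{pmatrix}p_1&p_2\\p_2&-p_1\end{pmatrix},$$
$$\chi_\varepsilon=\det(GI-\mathbf P_\varepsilon)=(F-\varepsilon^2p_3)^2-\varepsilon^2(p_1^2+p_2^2).$$
For small $\varepsilon$ and $\alpha$ near $\alpha_0$, the function $\chi_\varepsilon$ has two zeros near each of $\pm i\nu$ and no others in $\mathbb C_+$. As $\varepsilon\to0$, locally uniformly in $(z,a)$,
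$$\varepsilon^{-4}F_\lambda^{-2}\chi_\varepsilon(i\nu+\varepsilon^2z,\alpha_0+\varepsilon^2a)\to(z+\gamma a-wz_1)^2-(1-w)^2z_1z.$$
At $a=0$ the limit is $(z-z_1)(z-w^2z_1)$. Its second zero has negative real part. Its first zero is imaginary and moves with velocity $dz/da=-2\gamma/(1+w)$, which has positive real part. Hence $\chi_\varepsilon$ has a reversed Hopf point for small $\varepsilon$. We fix $\varepsilon$ so small that the matrix density of $\mathbf P_\varepsilon$ is also positive definite.

**Step 3: realization as a network.** Approximate $\mathbf P_\varepsilon$ by a Riemann sum, keeping the reversed Hopf point. By positivity this sum can be written as $\sum_lb_lb_l^Te^{-2\lambda\tau_l}$, with $b_l\in\mathbb R^2$ and $\tau_l\in T$.

Take two copies of the network $sM$. For each $l$ add a node $r_l$ with $\tau(x_1,r_l)=\tau_l$. Connect it only to the two copies of $x_1$, with the components of $b_l$ as weights. Eliminating all nodes except these two copies shows that the characteristic determinant is
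$$\det\Bigl(GI-\sum_lb_lb_l^Te^{-2\lambda\tau_l}\Bigr)$$
times a factor without zeros in $\mathbb C_+$. So this network has a reversed Hopf point. Denote its nodes again by $x_i$ and its matrix by $\tilde M$.

**Step 4: realization as a field.** Choose real continuous functions $\varphi_i$ of unit $L^2$-norm, with disjoint supports in $\Omega$ within distance $\delta$ of $x_i$. Put
$$J(x,r)=\sum_{i,j}\tilde M_{ij}\varphi_i(x)\varphi_j(r).$$
The norm $\|J\|_{L^2}$ does not depend on $\delta$. Split $L^2(\Omega)$ into the span of the $\varphi_i$ and its orthogonal complement. Since $\tau$ is continuous, $\Delta$ differs from $\Delta_{\tilde M}\oplus(\lambda+\alpha)I$ by an operator whose norm tends to zero with $\delta$, locally uniformly in $\lambda$. The claim follows for small $\delta$. ∎

### 4.3 The classification

We can now state the main result.

**Theorem 4.1.** *Let $q\ge0$, and let the hypotheses of Sections 2 and 3.1 hold.*

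*(a) If $\tau$ is a line delay and the field is stable, then the scheme is stable for every time mesh and every $W_h$.*

*(b) If $\tau>0$ is constant and the field is stable, then the scheme is stable for every uniform step $k\le\tau$ and every $W_h$.*

*(c) For every other $\tau$ there are a continuous symmetric kernel $J$ and numbers $\alpha_*,\nu,k_0>0$ with the following property. If $0<k<k_0$ and*
$$\alpha=\alpha_*-\tfrac12\gamma_q\nu^{2q+2}k^{2q+1},$$
*then the field is stable, but the scheme with uniform step $k$ is unstable for all sufficiently small $h$.*

*Proof.* **(a)** Let $U_N$ equal $U$ on $(0,t_N]$ and zero elsewhere. Let $f$ be $\mathcal K$ applied to the history extended by zero. Test (3.1) with $U$, sum over $n\le N$, and apply Proposition 2.1 to $U_N$. With space-time norms for $U_N$ and $f$,
$$\tfrac12\|U^{N,-}\|^2+(\alpha-\mu)\|U_N\|^2\le\tfrac12\|u_0(0)\|^2+\|f\|\,\|U_N\|.$$
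Since $\alpha>\mu$, this bounds $\|U_N\|$ independently of $N$. For zero data it gives uniqueness, and hence existence, on each slab.

**(b)** Here $K(\lambda)=e^{-\lambda\tau}K(0)$. By Hayes' result, the spectrum of $-K(0)$ lies in $(-\alpha,\beta_*)$. So do the eigenvalues of its compression to $W_h$. After diagonalizing, and apart from a forcing of compact support caused by the history, we are left with the scheme for
$$u'+\alpha u+\beta u(t-\tau)=0,\qquad-\alpha<\beta<\beta_*.\tag{4.6}$$
Rescale time so that $k=1$ and $\tau\ge1$. The delay term is then explicit, and the scheme is a linear recursion whose matrix depends continuously on $\beta$. For $\beta=0$ its spectral radius is less than one, by (3.2). It suffices to exclude an eigenvalue $\zeta=e^{i\theta}$ for every $\beta$ in (4.6).

Such an eigenvalue gives $v\in\mathcal P_q$ with $\|v\|=1$ and
$$Dv+\alpha v=-\beta\,\Pi v(\cdot-\tau).$$
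Put $c=\operatorname{Re}(v(\cdot-\tau),v)=\sum|v_n|^2\cos\tau\xi_n$. Taking the inner product with $v$, and then taking norms, we obtain from (3.2)
$$\beta c=-\alpha-\tfrac12|[v]|^2,\qquad\|Dv\|^2+\alpha|[v]|^2+\alpha^2\le\beta^2.$$
The second relation gives $|\beta|\ge\alpha$. So $0<\beta<\beta_*$ and $c<0$. With $\omega$ from (2.2) we have $A=\alpha\tau$, $B=\beta_*\tau$ and $B^2-A^2=\omega^2$. Replacing $\beta$ by $\beta_*$ gives
$$2(Bc+A)+\tau|[v]|^2<0,\qquad\tau^2\|Dv\|^2+A\tau|[v]|^2<\omega^2.$$
We add these inequalities and use (4.2) for each Fourier mode:
$$\tau^2\|Dv\|^2+(1+A)\tau|[v]|^2<\tau^2\theta^2|v_0|^2+R\sigma.$$
On the other hand, add $\tau^2-1$ times the first inequality of Proposition 4.1 to the second:
$$\tau^2\theta^2|v_0|^2+R\sigma\le\tau^2\|Dv\|^2+(1+A)|[v]|^2.$$
Since $\tau\ge1$, this is a contradiction.

**(c)** Take $J,\chi,\alpha_*,\nu$ from Proposition 4.3. The field is stable at the stated $\alpha$ for small $k$. We look for a solution $U(kt)=v(t)$ with multiplier $\zeta=e^{\lambda k}$, where $\lambda$ lies in a small fixed disc around $i\nu$. By Proposition 3.1, we need a null vector of
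$$I+k(\mathcal I+E)(\alpha-P_h\mathcal KP_h)\quad\text{on }L^2\bigl((0,1);L^2(\Omega)\bigr),\tag{4.7}$$
where $\mathcal K$ now has the delay $\tau/k$. Null vectors are polynomials in $t$. They satisfy $(D+k\alpha)(I-P_h)v=0$, so by (3.2) they take values in the complexification of $W_h$ when $\operatorname{Re}\lambda>0$.

The null space depends on $\mathcal K$ only through $\Pi\mathcal K\Pi$, which is a finite matrix of compact operators on $L^2(\Omega)$. We may therefore replace $P_h\mathcal KP_h$ by $\mathcal K+\Pi(P_h\mathcal KP_h-\mathcal K)\Pi$. For fixed $k$ and all small $h$, the added term has norm at most $k^{2q+2}$, uniformly in $\lambda$.

Put $\lambda_n=\lambda+2\pi in/k$. On the modes $e^{\lambda_nkt}f$, the operator $k\mathcal I$ acts as $1/\lambda_n$ and $\mathcal K$ acts as $K(\lambda_n)$. After conjugation with the multiplier $e^{\lambda kt}$, these modes form a fixed orthogonal decomposition.

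Split off the mode $n=0$. The diagonal block of the other modes is $I+O(k)$. By (3.4), both off-diagonal blocks are $O(k^{q+1})$. Again by (3.4), the Schur complement on the mode $n=0$ is
$$I+\bigl(\lambda^{-1}+\gamma_q(-\lambda^2)^qk^{2q+1}\bigr)(\alpha-K(\lambda))+O(k^{2q+2}).$$
Dividing by the scalar in the first bracket, we obtain
$$\Delta\bigl(\lambda,\ \alpha+\gamma_q(-\lambda^2)^{q+1}k^{2q+1}\bigr)+O(k^{2q+2}),$$
with a remainder that is analytic in $\lambda$. At the frequency $\nu$, the scheme thus adds $\varepsilon=\gamma_q\nu^{2q+2}k^{2q+1}$ to the decay rate.

Pass to the determinant of Proposition 4.3, and put $\alpha=\alpha_*-\varepsilon/2$ and $\lambda=i\nu+\varepsilon z$. For bounded $z$, the condition for a null vector becomes
$$\chi_\lambda z+\tfrac12\chi_\alpha+O(k)=0.$$
By Rouché's theorem it has a solution $z=\frac12\lambda'(\alpha_*)+O(k)$. Its real part is positive, so $|\zeta|>1$. The real or the imaginary part of $U$ is a real growing solution. ∎

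## 5 Examples

### 5.1 The scalar equation with constant delay

Both restrictions in Theorem 4.1(b) are needed. The reason is a parametric resonance between the mesh and the critical oscillation.

**Proposition 5.1.** *Let $\tau>0$ be constant. In each of the following situations there are $\alpha>0$ and a constant kernel $J$ such that the field is stable and the scheme is unstable for every $W_h$:*

1. *the step is uniform, $k\in(\tau,2\tau)$ is given, and $q$ is sufficiently large;*
2. *$q\ge0$ and $k_0>0$ are given, and the time mesh is a suitable periodic mesh with all steps less than $k_0$.*

*Proof.* With $J=-\beta/|\Omega|$ and spatially constant solutions, we again have the scalar equation in (4.6). Choose the unit of time so that $\frac12<\tau<1$ and the mesh has period $1$. In case 1 the period is one slab. In case 2 it consists of a slab $(0,k)$ and further slabs of length at most $k^3$, and we let $k\to0$.

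Let $Z=\operatorname{span}_{\mathbb R}\{\cos\pi t,\sin\pi t\}$. In both cases $\|E\|\to0$. We claim that there are numbers $\varepsilon\to0^+$ and orthogonal projections $P$ of rank one on $Z$ such that, for unit $f,g\in Z$,
$$(Ef,g)=\varepsilon(Pf,g)+o(\varepsilon),\qquad\|Ef\|^2+\|E^*f\|^2=o(\varepsilon).\tag{5.1}$$

In case 1 take $\varepsilon=j_q(\pi/2)^2$. The projection of $L_q$ onto $Z$ has squared norm $2\varepsilon$. Also $N_q(f)^2=O(q\varepsilon)$ and $N_{q+1}(f)^2=O(\varepsilon/q)$. So (5.1) follows from Proposition 3.1.

In case 2, summing (3.4) over the slabs gives
$$(Ef,g)=\gamma_qk^{2q+2}f^{(q)}(0)g^{(q)}(0)+O(k^{2q+3}),\qquad\|Ef\|^2+\|E^*f\|^2=O(k^{2q+3}),$$
which is again (5.1).

Take $\zeta=-1$, and take $(\alpha,\beta)$ near $(\alpha_0,\beta_0)=(-\pi\cot\pi\tau,\ \pi/\sin\pi\tau)$. This is the point (2.2) with critical zeros $\pm i\pi$. Let $\mathcal Av=\alpha v+\beta v(\cdot-\tau)$. Floquet solutions are the null vectors of $I+(\mathcal I+E)\mathcal A$.

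The operators $\mathcal I$ and $\mathcal A$ preserve $Z$ and $Z^\perp$, and $I+\mathcal I\mathcal A$ is boundedly invertible on $Z^\perp$. Identify $\operatorname{Re}(ce^{i\pi t})\in Z$ with $c\in\mathbb C$. By (5.1), the Schur complement on $Z$, multiplied on the right by $(\mathcal A|_Z)^{-1}$, is the real-linear map
$$z+\varepsilon P+o(\varepsilon),\qquad z=\frac1{i\pi}+\frac1{\alpha+\beta e^{-i\pi\tau}}.$$
For $z=O(\varepsilon)$ its determinant is $|z|^2+\varepsilon\operatorname{Re}z+o(\varepsilon^2)$.

The number $z$ is a local coordinate in the $(\alpha,\beta)$-plane that vanishes at $(\alpha_0,\beta_0)$. The exact characteristic zero near $i\pi$ is
$$i\pi-\pi^2z/\Gamma+O(|z|^2),\qquad\Gamma=1+\tau(\alpha_0+i\pi).$$
As $\Gamma$ is not real, there is $z_0$ with $|z_0|=1$ and $\operatorname{Re}z_0<0<\operatorname{Re}(z_0/\Gamma)$.

Consider the segment $z=\varepsilon sz_0$ with $\frac12|\operatorname{Re}z_0|\le s\le2$. For small $\varepsilon$ the field is stable along it, and the determinant has opposite signs at its ends. Fix such an $\varepsilon$. The sign change persists for real $\zeta$ slightly less than $-1$. So at some point of the segment there is a Floquet solution with $|\zeta|>1$. ∎

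### 5.2 The neural field equations

Say that a time mesh *preserves stability* for a given $\tau$ if the scheme is stable for every $W_h$ and every pair $(\alpha,J)$, as in Section 2, for which the field is stable.

**Corollary 5.1.** *Let $q\ge0$. The following are equivalent:*

1. *all sufficiently small uniform steps preserve stability;*
2. *for every symmetric kernel, a stable field remains stable when $\alpha$ is increased;*
3. *$\tau$ is constant or a line delay.*

*All time meshes preserve stability if and only if $\tau$ is a line delay.*

*Proof.* Theorem 4.1 gives (1)⇔(3). Together with Proposition 5.1 it gives the last assertion. Proposition 4.3 gives (2)⇒(3).

For a positive constant delay, (2) holds because $\beta_*$ increases with $\alpha$. For a line delay, $\operatorname{Re}(K(\lambda)f,f)$ is bounded and harmonic on $\mathbb C_+$, and it is at most $\mu\|f\|^2$ on the imaginary axis. So this bound holds on all of $\mathbb C_+$. With Proposition 2.1, the field is stable exactly when $\alpha>\mu$, and (2) follows. ∎

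For the usual delay $\tau=\tau_0+|x-r|/c$, with finite speed $c$, there are only two possibilities. If $d=1$ and $\tau_0=0$, every mesh preserves stability, however inhomogeneous the symmetric kernel is. If $\tau_0>0$ or $d\ge2$, every sufficiently small uniform step fails to preserve it. Indeed, a line delay vanishes on the diagonal and admits no equilateral triangle.

## 6 Concluding remarks

We have determined the symmetric delays for which the exactly integrated dGcG-FEM cannot create a linear instability of the rest state. At a given frequency the time discretization acts, to leading order, as a small increase of the decay rate. This is harmless for constant delays and line delays, and for every other delay there is a field that it destabilizes.

The kernel in Theorem 4.1(c) is constructed for this purpose, and the instability is found at a distance of order $k^{2q+1}$ from a Hopf point. The theorem therefore does not suggest that the oscillation reported in [1] is an artifact. Quadrature errors, steady states that are changed by the spatial discretization, and nonsymmetric coupling between populations are not covered here.
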